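# A Primal Proof of the Group Subproblem Lower Bound for Stochastic Programs with Mean-CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahmutoğulları, Çavuş and Aktürk bound a mixed-integer multi-stage problem with a nested mean-CVaR objective from below, by applying a second mean-CVaR to the optimal values of group subproblems. Their proof compares dual sets of risk measures. We obtain the bound from the definition of CVaR and one application of Jensen's inequality, by using the same threshold in all the risk measures involved. The proof covers every partition of a finite scenario set and every choice of parameters allowed by the original theorem. As in the original proof, the group subproblems keep the cost-to-go function of the full problem. This is automatic when no group splits a second-stage subtree. An example shows that the bound can fail if a subtree is split and the cost-to-go function is recomputed within each group.

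**Keywords:** Stochastic programming; Scenario grouping; Mean-CVaR; Optimized certainty equivalent; Bounding.

## 1 Introduction

Multi-stage stochastic problems with integer variables are often too large to solve exactly. A common remedy is to divide the scenarios into groups, solve one problem for each group, and combine the optimal values into a lower bound. Sandıkçı et al. [2013] develop this approach for risk-neutral two-stage mixed-integer problems. Mahmutoğulları et al. [2018] treat multi-stage problems with a nested mean conditional value-at-risk (mean-CVaR) objective. Later, Bayraksan et al. [2024] give related bounds for $\phi$-divergence and Wasserstein ambiguity sets. Maggioni and Spinelli [2027] survey the area.

The subject of this study is Theorem 1 of Mahmutoğulları et al. [2018]. All numbering and comments refer to the preprint version of that paper. Its proof starts from the dual representations of mean-CVaR and of its conditional version. It describes the dual set of their composition as a set of products of densities, and shows that this set lies in the dual set of the original risk measure. The inclusion yields an inequality between risk measures, which is then transferred to the optimization problem through the coherence axioms.

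We replace these steps by one observation. Mean-CVaR is defined by a minimization over a threshold, with a loss function that has two linear pieces. The hypotheses of the theorem say exactly that the composition of two such loss functions lies below a third. Once a common threshold is used throughout, Jensen's inequality completes the proof. No duality theorem, optimal solution or preliminary comparison of risk measures is needed.

The ingredients are known. The minimization formula for CVaR is due to Rockafellar and Uryasev [2002], and its form with a loss function is the optimized certainty equivalent of Ben-Tal and Teboulle [2007]. Using one threshold in every group is the standard way to show that the expectation of conditional CVaR is at most CVaR (see Pariente and Indelman [2026, Lemma J.1] for a recent statement of this fact). Xin and Shapiro [2012] and Iancu et al. [2015] compare nested and static risk measures, nested CVaR in particular, and we claim no novelty for such comparisons. Our contribution is the short proof of the optimization bound, in which the outer risk measure also shares the threshold, together with an example that marks the limit of the bound.

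Section 2 defines the problem and the group subproblems. Section 3 contains the proof and discusses its scope. Section 4 concludes.

## 2 Risk-averse Multi-stage Problems with Mean-CVaR Objective

Throughout, $\Omega$ is a finite set of scenarios with probabilities $p_\omega>0$. A scenario tree with $T$ stages generates a filtration $\mathscr F_1\subseteq\dots\subseteq\mathscr F_T=\mathscr F$, where $\mathscr F_1$ is trivial and $\mathscr F$ contains all events.

### 2.1 CVaR and Mean-CVaR

For $\epsilon_1\in[0,1]$ and $\alpha\in[0,1)$, the mean-CVaR of a random cost $Z$ is, by definition,

$$\rho(Z)=(1-\epsilon_1)\mathbb E[Z]+\epsilon_1\inf_{\eta\in\mathbb R}\Big\{\eta+\frac{1}{1-\alpha}\mathbb E[(Z-\eta)_+]\Big\}. \tag{1}$$

We use the parameters $(\epsilon_1,\epsilon_2)$, where $\epsilon_2=\alpha\epsilon_1/(1-\alpha)$, so that $\epsilon_1/(1-\alpha)=\epsilon_1+\epsilon_2$. Writing $\mathbb E[Z]=\eta+\mathbb E[Z-\eta]$ and collecting terms turns (1) into

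$$\rho(Z)=\inf_{\eta\in\mathbb R}\big\{\eta+\mathbb E[\varphi(Z-\eta)]\big\},\qquad
\varphi(y)=\begin{cases}(1-\epsilon_1)\,y,& y\le 0,\\ (1+\epsilon_2)\,y,& y\ge 0.\end{cases} \tag{2}$$

We call $\eta$ the *threshold* and $\varphi$ the *loss function* of $\rho$. Since $0\le 1-\epsilon_1\le 1+\epsilon_2$, the loss function is nondecreasing and convex.

The parameters $(0,\epsilon_2)$ stand for the expectation for every $\epsilon_2\ge0$. Formula (2) covers this case too, because the infimum of $\mathbb E[Z]+\epsilon_2\mathbb E[(Z-\eta)_+]$ over $\eta$ is $\mathbb E[Z]$.

### 2.2 The Problem and Its Group Subproblems

The problem of interest is

$$\textbf{(P)}\qquad z^*=\inf_{x_1\in\mathcal X_1}\big\{f_1(x_1)+\rho(Q(x_1,\xi))\big\},$$

where $\rho$ has parameters $(\epsilon_1,\epsilon_2)$. At each second-stage node, the cost-to-go function is

$$Q(x_1,\xi)=\inf_{x_2,\dots,x_T}\Big\{Z_2+\rho_{\mathscr F_3|\mathscr F_2}\big(Z_3+\dots+\rho_{\mathscr F_T|\mathscr F_{T-1}}(Z_T)\big)\Big\},\qquad Z_t=f_t(x_t,\xi_t).$$

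Here the data $\xi_t$ and the decisions $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ are $\mathscr F_t$-measurable, and each $\rho_{\mathscr F_{t+1}|\mathscr F_t}$ is a conditional mean-CVaR. The costs and the mixed-integer feasible sets are arbitrary.

We let $Q$ take values in $\mathbb R\cup\{+\infty\}$, and assign infinite risk to a cost that is infinite in some scenario. A decision $x_1\in\mathcal X_1$ is *feasible* if $Q(x_1,\xi)$ is finite in every scenario.

Let $S_1,\dots,S_J$ be any partition of $\Omega$, let $\mathscr G$ be the $\sigma$-algebra it generates, and put $p_j=\sum_{\omega\in S_j}p_\omega$. Let $\rho_{S_j}$ be a mean-CVaR on $S_j$ under the probabilities $p_\omega/p_j$. The measures $\rho_{S_j}$ have common parameters, and together they form the conditional mean-CVaR $\rho_{\mathscr F|\mathscr G}$. The $j$th group subproblem is

$$z^j=\inf_{x_1\in\mathcal X_1}\big\{f_1(x_1)+\rho_{S_j}(Q(x_1,\xi))\big\}. \tag{3}$$

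The function $Q$ in (3) is that of **(P)**, restricted to $S_j$, just as in the original proof. Section 3.2 returns to this point. As in the original theorem, $z^*$ and the $z^j$ are taken to be finite. We write $Z_{LB}$ for the random variable that equals $z^j$ on $S_j$.

## 3 Bounds

### 3.1 Lower Bound for the Optimization Problem

**Theorem 1** (Mahmutoğulları et al. [2018])**:** Let $\rho_{\mathscr G}$ be a mean-CVaR with parameters $(\epsilon_1^1,\epsilon_2^1)$, and let $\rho_{\mathscr F|\mathscr G}$ have parameters $(\epsilon_1^2,\epsilon_2^2)$, both pairs lying in $[0,1]\times[0,\infty)$. Suppose that

$$1-\epsilon_1\le(1-\epsilon_1^1)(1-\epsilon_1^2)\quad\text{and}\quad(1+\epsilon_2^1)(1+\epsilon_2^2)\le1+\epsilon_2. \tag{4}$$

Then, for every partition of $\Omega$, the group subproblems (3) satisfy $z^*\ge\rho_{\mathscr G}(Z_{LB})$.

**Proof:** Let $\varphi$, $\varphi_1$ and $\varphi_2$ be the loss functions of $\rho$, $\rho_{\mathscr G}$ and the $\rho_{S_j}$, respectively. Each maps $(-\infty,0]$ and $[0,\infty)$ linearly into themselves, so slopes multiply under composition. Hence (4) says that $\varphi_1\circ\varphi_2\le\varphi$.

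Fix a feasible $x_1$ and a number $\eta$, and put $Y=f_1(x_1)+Q(x_1,\xi)-\eta$. Using the decision $x_1$ in (3) and the threshold $\eta-f_1(x_1)$ in (2) gives

$$z^j-\eta\le\mathbb E[\varphi_2(Y)\mid S_j]\qquad\text{for all } j.$$

Therefore

$$\begin{aligned}
\rho_{\mathscr G}(Z_{LB})
&\le\eta+\sum_j p_j\,\varphi_1(z^j-\eta) &&\text{by (2)}\\
&\le\eta+\sum_j p_j\,\varphi_1\big(\mathbb E[\varphi_2(Y)\mid S_j]\big) &&\text{as $\varphi_1$ is nondecreasing}\\
&\le\eta+\mathbb E\big[\varphi_1(\varphi_2(Y))\big] &&\text{by Jensen's inequality on each $S_j$}\\
&\le\eta+\mathbb E[\varphi(Y)] &&\text{as $\varphi_1\circ\varphi_2\le\varphi$.}
\end{aligned}$$

By (2), the infimum of the last line over $\eta$ is $f_1(x_1)+\rho(Q(x_1,\xi))$. The infimum of this over feasible $x_1$ is $z^*$. □

The comparison $\rho_{\mathscr G}(\rho_{\mathscr F|\mathscr G}(Z))\le\rho(Z)$, which is Proposition 2 of the original paper and the main step of its proof, now follows as a special case. Take a single first-stage decision, $f_1=0$ and $Q=Z$.

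### 3.2 Groups That Split a Subtree

The verbal description of a group subproblem in Mahmutoğulları et al. [2018] admits a second reading. One may delete the scenarios outside $S_j$ and recompute the conditional probabilities at *every* node of the remaining tree. This replaces $Q$ in (3) by a new function $\widehat Q_j$. Let $\hat z^j$ be the resulting optimal value, and let $\widehat Z_{LB}$ equal $\hat z^j$ on $S_j$.

Suppose that every group is a union of complete second-stage subtrees, as is always the case when $T=2$. Then nothing changes below any retained second-stage node. Hence $\widehat Q_j=Q$ on $S_j$ and $\hat z^j=z^j$, so Theorem 1 holds under both readings.

For other partitions, $\widehat Q_j$ may differ from $Q$. The original proof does not cover this situation, since its inequality (15) uses the function $Q$ of the full problem in every group. In fact, the bound can then be false.

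**Example 1:** Let $T=3$, with eight equally likely scenarios. The second-stage node $u$ has children $\omega_1,\dots,\omega_6$, and the second-stage node $v$ has children $\omega_7,\omega_8$. All feasible sets are singletons. The only nonzero cost is a third-stage cost of 1 under $\omega_1$. Both one-step risk measures are $CVaR_{1/2}$, which has parameters $(1,1)$.

Consider a cost equal to $c\ge0$ with probability $q$ and to zero otherwise. For parameters $(1,b-1)$ with $b\ge1$, the infimum in (2) is attained at $\eta=0$ or $\eta=c$, so the risk is $c\min\{1,bq\}$. Thus $Q=1/3$ at $u$ and $Q=0$ at $v$. Since $u$ has probability $3/4$, we get $z^*=1/3$.

Take $S_1=\{\omega_1,\omega_2,\omega_7,\omega_8\}$ and $S_2=\{\omega_3,\dots,\omega_6\}$. Give $\rho_{\mathscr G}$ and $\rho_{\mathscr F|\mathscr G}$ the parameters $(1,b_1-1)$ and $(1,b_2-1)$, where $b_1,b_2\ge1$ and $b_1b_2=2$. Then (4) holds.

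In the tree of $S_1$, scenario $\omega_1$ has conditional probability $1/2$ given $u$, so $\widehat Q_1=1$ at $u$. Node $u$ has probability $1/2$ in that tree, so $\hat z^1=b_2/2$. Also $\hat z^2=0$ and $p_1=1/2$. Consequently,

$$\rho_{\mathscr G}(\widehat Z_{LB})=\frac{b_2}{2}\cdot\frac{b_1}{2}=\frac12>\frac13=z^*.$$

The choices $(b_1,b_2)=(2,1)$, $(\sqrt2,\sqrt2)$ and $(1,2)$ give Bounds 1, 2 and 3 of the original paper. All three can therefore fail under the second reading when a subtree is split.

### 3.3 Extension to Other Measures of Risk

The chain of inequalities in Section 3.1 uses only that $\varphi_1$ is convex and nondecreasing and that $\varphi_1\circ\varphi_2\le\varphi$. Theorem 1 therefore holds for any three optimized certainty equivalents, that is, functionals given by the infimum in (2), whose real-valued loss functions have these properties.

The proof also applies when the objective is a single mean-CVaR of the total cost $C(x)$ of a policy $x$, and the $j$th subproblem minimizes $\rho_{S_j}(C(x))$ on the tree of $S_j$. A feasible policy restricts to a feasible policy on that tree, with the same scenario costs. Taking $Y=C(x)-\eta$ then gives the bound under (4) for every partition, including those that split subtrees.

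## 4 Conclusion

The parameter conditions of the group subproblem bound amount to the scalar inequality $\varphi_1\circ\varphi_2\le\varphi$. A common threshold and Jensen's inequality turn it into the bound on the optimal value, for every partition, provided that the subproblems keep the original cost-to-go function. If a nested objective is instead recomputed on the tree of each group, the bound holds for groups made of complete second-stage subtrees and can fail for other groups.
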